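\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Inverse Simpson Paradox with Recorded Covariates\\
(How many does it take?)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A comparison of two treatments on $n$ subjects can be reversed by
dividing the subjects suitably into two groups. We ask when the
division can be a median split of a linear score in $d$ recorded
covariates. The results are asymptotic, with $d$ at least of order
$\sqrt n$ and $d=o(n)$. A constant times $(z+\sqrt2z')\sqrt n$
covariates suffice to turn a conclusion at $z$ standard deviations
into the opposite conclusion at $z'$ standard deviations in both
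halves. This holds for any covariates in general position, however
treatment and outcome depend on them, provided that subjects are
independent and every treatment--outcome pair has probability bounded
below. When the covariates are irrelevant, any constant above $2$
will do, and the order cannot be improved. When they are irrelevant
and standard Gaussian, the sharp constant is $0.4203\ldots$, and
polynomial-time algorithms approach it.
\end{abstract}

\section{Introduction}

An analyst who dislikes the result of a trial may look for a way of
stratifying it. Table~1 is a constructed example of what he hopes to
find. Treatment $A$ is significantly better in the whole sample, and
significantly worse in each half.

\begin{table}[htbp]
\caption{A Significant Reversal}
\begin{center}
\begin{tabular}{lccc}
&High score&Low score&Total\\
$A$ successes/subjects&441/700&84/300&525/1000\\
$B$ successes/subjects&216/300&259/700&475/1000\\
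Standard deviations in favor of $A$&$-2.84$&$-2.84$&$+2.24$
\end{tabular}
\end{center}
\end{table}

Percus and Percus \cite{PP} called the deliberate construction of
such a table the inverse Simpson paradox, and studied how significant
it can be made. Their subjects may be assigned to strata at will. They
pointed out that the analyst must afterwards find a description of the
strata, and left that step to his ingenuity. Yet nobody will accept a
stratum that is only a list of names. It has to be defined by
something that was measured.

We show that about $\sqrt n$ measurements per subject are enough, and
that it hardly matters what they are. Theorem~1 requires only
covariates in general position, independent subjects, some residual
randomness in treatment and outcome, and a pooled effect small enough
that $o(n)$ covariates are called for. The resulting strata are the
upper and lower halves of a linear score. Theorem~2 shows that the
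order is right for irrelevant covariates, and Theorem~3 finds the
exact threshold for irrelevant Gaussian ones.

The paradox itself is classical \cite{Si} \cite{BHO}. There are
necessary conditions on a reversing variable \cite{Co} \cite{KD},
probabilities of reversal for a random table \cite{PaP}, and
constructions in which the reversing factor may be invented freely
\cite{FNC} \cite{DW}. The closest work to ours is that of Hu and Yang
\cite{HY}. They show that one variable chosen from a pool of
independent, well dispersed candidates can significantly reverse a
regression coefficient, when $n$ is fixed and the pool tends to
infinity. We know of no earlier determination of the number of
covariates needed to reverse a conclusion within each stratum.

\section{Inverse Simpson by Median Split}

There are $n$ subjects, with $n$ even. Subject $i$ has a covariate
vector $u_i\in\R^d$ and falls in one of four \emph{cells} $\omega$,
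according to treatment ($A$ or $B$) and outcome (success or failure).
In any group of subjects, with $N_A,N_B$ on the two treatments and
success rates $P_A,P_B$, the evidence for $A$ is measured as in
\cite{PP} by
\begin{equation}\label{wald}
(P_A-P_B)\Big/\left(\frac{P_A(1-P_A)}{N_A}
+\frac{P_B(1-P_B)}{N_B}\right)^{1/2}.
\end{equation}
Let $z$ be its value in the whole sample.

A \emph{median split} is a vector $\sigma\in\{-1,1\}^n$ with
$\sum\sigma_i=0$ and $\sigma_i=\sign(\theta\cdot u_i-t)$ for some
$\theta\in\R^d$ and $t\in\R$. Let $z_+,z_-$ be the values of
\eqref{wald} in its two halves. The analyst sees all the data, and the
best level of reversal open to him is
\begin{equation}
L=\max_\sigma\ \min(-z_+,-z_-),
\end{equation}
over the median splits for which $z_\pm$ are defined. Thus $L\ge z'$
means that $B$ can be made to win by $z'$ standard deviations in both
halves.

Except in Theorem~3 the covariates are fixed; random ones are
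conditioned on. Let $\pi_i(\omega)$ be the probability that subject
$i$ falls in cell $\omega$. Let $\gamma$ and $p$ be the averages over
$i$ of the probabilities of treatment $A$ and of success, and let
$\pi_0$ be the product law with these margins. Define functions of the
cell by
\begin{equation}
x=\frac{1_A-\gamma}{\sqrt{\gamma(1-\gamma)}},\qquad
y=\frac{1_{\rm success}-p}{\sqrt{p(1-p)}}.
\end{equation}
Then $1,x,y,xy$ are orthonormal under $\pi_0$. Write $x_i,y_i$ for the
values at subject $i$, and $r=n^{-1}\sum\E\,x_iy_i$ for the pooled
correlation. We let $n\to\infty$ and assume throughout:
\begin{enumerate}
\item[a)] \emph{General position.} No $d+1$ of the $u_i$ lie on a
hyperplane.
\item[b)] \emph{Residual randomness.} The subjects' cells are
independent, and $\pi_i(\omega)\ge\eta$ for a fixed $\eta>0$.
\item[c)] \emph{Range.} $\liminf d/\sqrt n>0$, $d/n\to0$, and
$r=O(d/n)$.
\end{enumerate}
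Apart from these conditions, $\pi_i$ may depend on $u_i$ in any way.
Confounding, prognostic covariates and heterogeneous effects are all
allowed. We call the covariates \emph{irrelevant} if all the $\pi_i$
are equal.

We write $\ell=\log(n/d)$. The constants $c,C>0$ may depend on $\eta$,
and ``with high probability'' means with probability tending to one.

\section{Statistical Significance of a Split}

For $f\in\R^n$, put
\begin{equation}
G(f)=(G_1,G_2,G_3)(f)=n^{-1/2}\sum_i f_i\,(x_i,y_i,x_iy_i).
\end{equation}
For a split, these three numbers measure the imbalance in treatment,
the imbalance in outcome, and the interaction.

Consider a group of $m$ subjects in which the means of $x,y,xy$ are
$o(1)$, and let $\Cov$ be the sample covariance of $x$ and $y$ there.
The cell frequencies are $\pi_0+o(1)$. Since $P_A-P_B$ is the
regression slope of $1_{\rm success}$ on $1_A$, the statistic
\eqref{wald} equals $(1+o(1))\sqrt m\,\Cov$. In the whole sample the
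means $(\bar x,\bar y,\overline{xy})$ are $(0,0,r)+O_P(n^{-1/2})$, so
c) gives $z=O_P(d/\sqrt n)$.

In the halves of a median split, the means are
$(\bar x,\bar y,\overline{xy})\pm G(\sigma)/\sqrt n$. Their
covariances are therefore related to the pooled one by
\begin{equation}
\sqrt n\Cov_\pm=\sqrt n\Cov-\frac{G_1G_2}{\sqrt n}
\pm(G_3-\bar xG_2-\bar yG_1).
\end{equation}
Now $d\ell=o(n)$ and $\ell=o(d)$. Hence, uniformly over median splits
with $|G(\sigma)|\le C\sqrt{d\ell}$,
\begin{equation}\label{key}
\sqrt2\,z_\pm=(1+o_P(1))
\left[z-\frac{G_1G_2}{\sqrt n}\pm G_3+o_P(d/\sqrt n)\right].
\end{equation}

The analyst thus has two tasks. He must make $G_1$ and $G_2$ large,
and we shall see that order $\sqrt d$ is possible. He must also hold
$G_3$ to the much smaller order $d/\sqrt n$, for otherwise only one of
the halves is reversed.

\section{Level of Significance That Can Be Attained}

Define
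\begin{equation}\label{V}
\frac1{s_i^2}=\sum_\omega
\frac{\pi_0(\omega)^2\,(x(\omega)+y(\omega))^2}{\pi_i(\omega)},
\qquad V=\frac1n\sum_i s_i^2 ,
\end{equation}
with $s_i>0$. By b) and orthonormality, $s_i^2\ge\eta/2$. For
irrelevant covariates $\pi_i=\pi_0(1+rxy)$, so $V\to1/2$.

\begin{theorem}
Under a), b) and c),
\begin{equation}\label{lower}
L\ \ge\ \frac1{\sqrt2}\left(\frac{Vd}{\sqrt n}-z\right)
-o_P\!\left(\frac d{\sqrt n}\right).
\end{equation}
In particular, fix $\alpha>0$. With high probability, if
\begin{equation}\label{enough}
d\ \ge\ (1+\alpha)\,V^{-1}(z+\sqrt2\,z')\sqrt n,
\end{equation}
then some median split has $z_+\le-z'$ and $z_-\le-z'$.
\end{theorem}

The proof is in Appendices A and B, and runs as follows. If subjects
on the dividing hyperplane are shared between its sides, the linear
splits form a $d$-sphere. By the Borsuk--Ulam theorem this sphere
meets every subspace of codimension $d$. Four constraints make the
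halves equal and cancel every true effect of the covariates. The
remaining constraints are chosen at random. Gordon's escape theorem
\cite{Go} then says that a set which random subspaces cannot avoid
contains a point well correlated with noise, and this makes $G_1$ and
$G_2$ large.

To make $G_3$ vanish as well, we must move from that point without
disturbing the four constraints. This need not be possible everywhere,
since the constrained set may have long thin branches. The main step,
Lemma~3, shows that the gain can be collected at a point where there
is room to move.

For the converse, let $\zeta_i$ be independent standard normal
variables and put
\begin{equation}
W=\E\max_\sigma n^{-1/2}\sum_i\zeta_i\sigma_i,
\end{equation}
the maximum being over median splits.

\begin{theorem}
Under a), b) and c), if the covariates are irrelevant, then
\begin{equation}\label{upper}
L\ \le\ \frac1{\sqrt2}\left(\frac{W^2}{2\sqrt n}-z\right)
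+o_P\!\left(\frac d{\sqrt n}\right),
\end{equation}
and $W^2\le C_0d$ for an absolute constant $C_0$.
\end{theorem}

This is also proved in Appendix B. Adding covariates can only help the
analyst. So for every configuration in general position, the number of
irrelevant covariates needed has exact order $(z+z')\sqrt n$, when
$z>0$ is bounded away from zero, $z'\ge0$ and $z+z'=o(\sqrt n)$.

\section{Realizations}

Assumption a) holds almost surely for independent covariate vectors
with densities. It also holds for any list of distinct nonconstant
monomials in such covariates, because the relevant determinants are
nonzero polynomials. A quadratic score in $m$ measurements has
$d=m(m+3)/2$. For bounded $z$ and $z'$, order $n^{1/4}$ measurements
are therefore enough.

As an example of \eqref{V}, randomize equally between two equivalent
treatments, and let subject $i$ have success probability $p_i$, with
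average $1/2$. Then $s_i^2=2p_i(1-p_i)$. Here $r=0$, and Theorem~1
says that order $\sqrt n$ covariates let either treatment be shown
significantly better in both halves.

For Gaussian covariates we can close the gap between \eqref{lower} and
\eqref{upper}. Let
\begin{equation}\label{kappa}
\kappa=\sqrt{\frac2\pi}
\left(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\right)=2.181\ldots
\end{equation}

\begin{theorem}
Assume b) and c). Let the $u_i$ be independent standard Gaussian
vectors, independent of the cells, and let all $\pi_i$ be equal. Then
\begin{equation}\label{exact}
L=\frac1{\sqrt2}\left(\frac{\kappa^2d}{2\sqrt n}-z\right)
+o_P\!\left(\frac d{\sqrt n}\right).
\end{equation}
For each fixed $\alpha>0$, an algorithm using polynomially many real
operations finds with high probability a median split whose level is
at least $L-\alpha d/\sqrt n$.
\end{theorem}

The threshold is thus $d=(2/\kappa^2)(z+\sqrt2z')\sqrt n$, where
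$2/\kappa^2=0.4203\ldots$. Since $L$ is affine invariant,
\eqref{exact} holds for any nonsingular Gaussian law.

The upper bound is proved in Appendix C by comparison with a spherical
spin glass. The link between quantities like $W$ and spin glasses is
discussed in \cite{AAKZ}, where the value of the limiting constant is
asked for. The algorithm is given in Appendix D. It adapts to $d=o(n)$
the incremental methods of \cite{Su} \cite{Se}, which were developed
for projections with $d$ proportional to $n$ in \cite{MZ} \cite{HSS}.

To see the scale, take the totals of Table~1, where $n=2000$ and
$z=2.24$. The leading terms for irrelevant covariates are shown in
Table~2. They are not finite-sample guarantees.

\begin{table}[htbp]
\caption{Number of Irrelevant Covariates, to Leading Order}
\begin{center}
\begin{tabular}{lcc}
&Sufficient in general position&Gaussian threshold\\
$z'=0$&200&42\\
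$z'=1.96$&448&94
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}

Percus and Percus concluded that the inverse paradox is available
almost everywhere. Under a), b) and c), this remains true when the
strata must have equal size and be defined by a linear score, once
\eqref{enough} holds. They also proposed the search for a reversing
decomposition as a way of discovering hidden structure. Theorem~1
limits that use: a reversal below the level \eqref{lower} exists
whether or not there is any structure to find.

Several questions remain. The best constant valid for all irrelevant
covariates in general position lies between $0.4203\ldots$ and $2$.
The proof of Theorem~1 gives neither an efficient algorithm nor a
useful rate of convergence. We have not treated discrete covariates
that violate a), or effects so large that $d$ must be proportional
to $n$.

\appendix

\section{The Sphere of Splits}

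We write $|f|$ for Euclidean length, and $\|f\|=|f|/\sqrt n$ for
$f\in\R^n$. Distances in $\R^n$ refer to $\|\cdot\|$. Products such as
$sf$ are taken coordinatewise. Set
\begin{equation}
\rho=2\sqrt{d/n}=2e^{-\ell/2},\qquad
\epsilon=e^{-\ell/10},\qquad \delta=1/\ell .
\end{equation}
By c), $\rho\ll\epsilon\ll\delta\ll1$ and $\epsilon\sqrt d\to\infty$.
Standard Gaussian and empirical process inequalities are used as in
\cite{Ve}.

Each $(\theta,t)\ne0$ gives a \emph{pattern}
$\tau_i=\sign(\theta\cdot u_i-t)\in\{-1,0,1\}$ and a \emph{face}
\[
Q_\tau=\{f\in[-1,1]^n: f_i=\tau_i\text{ whenever }\tau_i\ne0\}.
\]
Let $K$ be the union of the faces and $T$ the set of their vertices.
By a), any $d+1$ of the vectors $\tilde u_i=(u_i,-1)$ are linearly
independent. Hence $\tau$ has at most $d$ zeros and $Q_\tau$ has
diameter at most $\rho$. Also, a small perturbation of $(\theta,t)$
realizes any vertex of $Q_\tau$ as a pattern without zeros. The closed
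cone belonging to a pattern has an extreme ray, whose pattern has
exactly $d$ zeros. Therefore
\begin{equation}\label{count}
\#T\le\#\{\tau\}\le2\cdot3^d\binom nd\le e^{d\ell+3d}.
\end{equation}

\begin{lemma}
If $f\in K$ and $\sum f_i=0$, there is a median split $\sigma$ with
$|G(\sigma)-G(f)|\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Let $f\in Q_\tau$. Sum $(1+f_i)/2$ over the subjects in each of the
four cells. These totals add up to $n/2$, so each can be rounded up or
down to an integer while keeping the sum. A vertex $\sigma$ of
$Q_\tau$ realizes the rounded totals, and $G$ is determined by the
totals.
\end{proof}

The next lemma is a ham sandwich argument. For the use of the
Borsuk--Ulam theorem on complexes of sign patterns, compare
\cite{FHV}.

\begin{lemma}
If $F\subset\R^n$ is a subspace of codimension at most $d-1$, then
$K\cap F$ contains a path from some $f$ to $-f$.
\end{lemma}

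\begin{proof}
The map $f\mapsto\sum f_i\tilde u_i$ sends the cube onto a symmetric
convex body in $\R^{d+1}$. The face $Q_\tau$ is the set of maximizers
of $(\theta,t)\cdot\sum f_i\tilde u_i$, so $K$ is mapped onto the
boundary. Two points of $K$ with the same image lie in a common face,
and are then equal by linear independence. Thus $K$ is homeomorphic to
$S^d$ by an odd map.

The set $K\cap F$ is a finite union of compact convex sets. It has
finitely many components, each compact and path connected. Suppose
none is its own negative. Then there is an odd continuous function
$K\cap F\to\{-1,1\}$. Extend it continuously to a real function on $K$
and take the odd part. Together with $d-1$ linear forms defining $F$,
this gives an odd map $K\to\R^d$ with no zero, contrary to the
Borsuk--Ulam theorem.
\end{proof}

The true effects of the covariates are removed by working in
\begin{equation}
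K_0=\Big\{f\in K:\ \sum_if_i\pi_i(\omega)=0
\text{ for all four }\omega\Big\}.
\end{equation}
On $K_0$ we have $\sum f_i=0$ and $\E G(f)=0$.

For each face $Q_\tau$ that meets $K_0$, fix a vertex $\sigma_\tau$.
Its \emph{patch} $\mathcal P_\tau$ is the path component of
$\{f\in K_0:\|f-\sigma_\tau\|\le\delta\}$ containing the convex set
$Q_\tau\cap K_0$. Let $R_\tau$ be the set of vertices of all faces
meeting $\mathcal P_\tau$. Call $\tau$ \emph{thick} if $R_\tau$
contains more than $e^d$ points at mutual distances at least
$\epsilon$, and \emph{thin} otherwise. None of these objects is
random. The following lemma is similar in spirit to Gromov's theorem
that an essential manifold contains a ball of large volume \cite{Gr},
though the proof is different.

\begin{lemma}
Let $c\le s_i\le C$ and $V=\|s\|^2$. Let $\zeta$ be a standard
Gaussian vector in $\R^n$. With high probability there are a thick
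$\tau$ and a vertex $\sigma$ of $Q_\tau$ such that
\[
n^{-1/2}\sum_is_i\zeta_i\sigma_i\ \ge\ (1-o(1))\sqrt{Vd}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be a $k\times n$ standard Gaussian matrix with $k=d-5$,
and put $\Lambda f=n^{-1/2}\Gamma(sf)$. We first show that, with high
probability, $\ker\Lambda$ meets $Q_\tau\cap K_0$ for some thick
$\tau$.

\emph{Step 1: two likely events.} By Gaussian concentration and
\eqref{count}, with high probability
\begin{equation}\label{lip}
|\Lambda(\sigma-\sigma')|\le C_1\sqrt{d\ell}\,\|\sigma-\sigma'\|
\qquad\text{for all }\sigma,\sigma'\in T .
\end{equation}

For each thin $\tau$, fix a maximal $\epsilon$-separated subset
$R'_\tau$ of $R_\tau$. It has at most $e^d$ points, and every point of
$\mathcal P_\tau$ is within $\epsilon+\rho\le2\epsilon$ of it. Put
$M=2^{2^{11}}$ and $c_0=1/(13M)$. Call $(\sigma^1,\dots,\sigma^{12})$
\emph{spread} if each member is at distance at least $c_0\delta$ from
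the linear span of its predecessors.

For a spread tuple, the conditional law of $\Lambda\sigma^j$ given the
preceding images is Gaussian with covariance at least
$(c\delta)^2I_k$. Bounding its density and multiplying by the volume
of a ball, we get
\[
\Pr\Big(\max_{j\le12}|\Lambda\sigma^j|\le3C_1\epsilon\sqrt{d\ell}\Big)
\le\Big(\frac{C\epsilon\sqrt\ell}{\delta}\Big)^{12k}
=e^{-(1.2-o(1))d\ell}.
\]
At most $e^{d\ell+15d}$ tuples lie within one of the sets $R'_\tau$.
So with high probability:
\begin{equation}\label{nospread}
\text{no $R'_\tau$ contains a spread tuple with }
\max_j|\Lambda\sigma^j|\le3C_1\epsilon\sqrt{d\ell}.
\end{equation}

\emph{Step 2: the kernel meets a thick face.} Assume \eqref{lip} and
\eqref{nospread}. By Lemma~2, $K_0\cap\ker\Lambda$ contains a path
from some $f$ to $-f$. Let $f\in Q_\tau$, and suppose that $\tau$ is
thin. Let $I$ be the initial part of the path, up to the first point
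at distance $\delta$ from $\sigma_\tau$. Then
$I\subset\mathcal P_\tau$. Let $R''$ consist of the points of
$R'_\tau$ within $2\epsilon$ of $I$. Every point of $I$ is within
$2\epsilon$ of $R''$.

Take $\sigma\in R''$ and $f'\in I$ within $2\epsilon$ of it. The point
$f'$ is a convex combination of vertices within $3\epsilon$ of
$\sigma$, and $\Lambda f'=0$. By \eqref{lip},
$|\Lambda\sigma|\le3C_1\epsilon\sqrt{d\ell}$. Thus $R''$ contains no
spread tuple. Choosing points greedily, we find
$\sigma^1,\dots,\sigma^j$, with $j\le11$, whose span is within
$c_0\delta$ of every point of $R''$.

The signs of $\sigma^1,\dots,\sigma^j$ divide the coordinates into at
most $2^{11}$ classes, and any $g$ in their span is constant on each
class. For a sign vector $\sigma$ we have
$\|\sigma-\sign g\|\le2\|\sigma-g\|$, taking $\sign0=1$ here. There
are at most $M$ sign vectors that are constant on the classes. So $I$
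is covered by $M$ balls of radius $2c_0\delta+2\epsilon\le3c_0\delta$.
Its image under $\|\cdot-\sigma_\tau\|$ then has length at most
$6Mc_0\delta<\delta/2$. But that image contains $[\rho,\delta]$, a
contradiction. Hence $\tau$ is thick.

\emph{Step 3: escape.} Gordon's theorem \cite{Go} implies that, for a
closed subset $S$ of the Euclidean unit sphere and $t>0$,
\[
\Pr\Big(\min_{v\in S}|\Gamma v|\le
\sqrt k-1-\E\max_{v\in S}\zeta\cdot v-t\Big)\le e^{-t^2/2}.
\]
Take $S=\{sf/|sf|: f\in Q_\tau\cap K_0,\ \tau\text{ thick}\}$. By
Step~2 the minimum is zero with high probability. With $t=1$, this
forces $\E\max_S\zeta\cdot v\ge\sqrt k-2$ for large $n$. By
concentration, $\max_S\zeta\cdot v\ge(1-o(1))\sqrt d$ with high
probability. Finally, $|sf|^2\ge nV-Cd$ on $K$, and a linear function
on a face is maximized at a vertex.
\end{proof}

\section{Proof of (\ref{lower}) and (\ref{upper})}

We pass from Gaussian noise to the actual data by Lindeberg's
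replacement method, in the manner of \cite{Ch2}.

\begin{lemma}
Let $X_1,\dots,X_n$ be independent centered vectors in $\R^3$ with
$|X_i|\le C$. Let $X_i^*$ be independent centered Gaussian vectors
with the same covariances. Let
\[
\Psi(X)=\max_{j\le J}\min_{m\le4}
\Big(b_{jm}+n^{-1/2}\sum_ia_{ijm}\cdot X_i\Big),
\]
with nonrandom coefficients, $|a_{ijm}|\le2$ and $\log J\le Cd\ell$.
Then $\Psi(X)$ and $\Psi(X^*)$ have variance $O(1)$, and their means
differ by $o(\epsilon\sqrt d)$.
\end{lemma}

\begin{proof}
The function $\Psi$ is $2n^{-1/2}$-Lipschitz in each $X_i$, so the
Efron--Stein inequality bounds the variances. Replace the maximum by
$\beta^{-1}\log\sum e^{\beta(\cdot)}$ and the minimum by
$-\beta^{-1}\log\sum e^{-\beta(\cdot)}$. This changes $\Psi$ by at
most $\beta^{-1}\log(4J)$. For $h\le3$, the $h$th derivative of either
smoothing has norm at most $C\beta^{h-1}$ with respect to the supremum
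norm. So the third derivatives of the smoothed $\Psi$ in $X_i$ are
$O(\beta^2n^{-3/2})$.

Replace $X_i$ by $X_i^*$, one index at a time. The Taylor terms of
order at most two have equal means, and the total error is
$O(d\ell/\beta+\beta^2/\sqrt n)$. For $\beta=(d\ell)^{1/3}n^{1/6}$
this is $O(\sqrt d\,\ell^{2/3}e^{-\ell/6})=o(\epsilon\sqrt d)$.
\end{proof}

Let $X_i$ be $(x_i,y_i,x_iy_i)$ minus its mean, and put
$N(f)=n^{-1/2}\sum f_iX_i$. Then $N=G$ on $K_0$. By Hoeffding's
inequality and \eqref{count}, with high probability
\begin{equation}\label{hoeff}
|N(\sigma)|\le C\sqrt{d\ell},\qquad
|N(\sigma)-N(\sigma')|\le C\sqrt{d\ell}\,\|\sigma-\sigma'\|
\end{equation}
for all $\sigma,\sigma'\in T$.

\begin{proof}[Proof of Theorem 1]
Let $a=(1,1,0)$ and $h_i=\pi_0\,(x+y)/\pi_i$, evaluated at the cell of
subject $i$. Orthonormality under $\pi_0$ gives
\[
\E h_i=0,\qquad \E h_i^2=s_i^{-2},\qquad \E\,h_iX_i=a .
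\]
So $X_i-s_i^2h_ia$ is uncorrelated with $h_i$. In particular
$s_i^2\le\mathrm{Var}\,x_i\le C$, and we may take
\begin{equation}\label{decomp}
X_i^*=s_i\zeta_i\,a+X_i',
\end{equation}
where the $X_i'$ are centered Gaussian and independent of $\zeta$. The
third coordinate of $X_i^*$ does not involve $\zeta$. Its variance is
at least $c$, by b).

Fix $0<\alpha<1/2$, let $b=(1-\alpha)\sqrt{Vd}$, and put
\[
\Psi=\max\ \min\{N_1(\sigma^0)-b,\ N_2(\sigma^0)-b,\
N_3(\sigma^+),\ -N_3(\sigma^-)\}.
\]
The maximum is over triples such that, for some thick $\tau$,
$\sigma^0$ is a vertex of $Q_\tau$ and $\sigma^\pm\in R_\tau$.

First use the noise $X^*$. Choose $\tau$ and $\sigma^0$ from $\zeta$
by Lemma~3, and condition on $\zeta$. The $X_i'$ contribute $O_P(1)$
to $N(\sigma^0)$. So with high probability the first two entries of
the minimum exceed $\frac12\alpha\sqrt{Vd}$. Since $\tau$ is thick,
Sudakov's minoration gives $\E\max_{R_\tau}N_3\ge c\epsilon\sqrt d$,
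and the same holds for $-N_3$. These maxima have variance $O(1)$,
while $\epsilon\sqrt d\to\infty$. Hence
$\Psi(X^*)\ge c\epsilon\sqrt d$ with high probability. By Lemma~4 the
same is true of $\Psi(X)$, with a smaller $c$.

Now use the actual data. Take a maximizing triple and its $\tau$. Each
of $\sigma^\pm$ shares a face with a point $f^\pm\in\mathcal P_\tau$.
Within a face at most $d$ coordinates vary, so $N$ changes by at most
$Cd/\sqrt n=o(\epsilon\sqrt d)$. Thus $N_3(f^+)>0>N_3(f^-)$. The patch
is path connected, and so it contains a point $f$ with $N_3(f)=0$.

This $f$ is a convex combination of vertices within $2\delta$ of
$\sigma^0$. By \eqref{hoeff}, $|N(f)|\le C\sqrt{d\ell}$ and
$|N(f)-N(\sigma^0)|\le C\sqrt{d/\ell}$. Since $f\in K_0$, we have
$G(f)=N(f)$. Lemma~1 now gives a median split with
\[
G_1,G_2\ge(1-2\alpha)\sqrt{Vd},\qquad
|G_3|\le C/\sqrt n,\qquad |G|\le C\sqrt{d\ell}.
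\]
Substitute in \eqref{key}. As $\alpha$ is arbitrary, \eqref{lower}
follows. Under \eqref{enough}, $Vd/\sqrt n-z-\sqrt2z'$ is at least a
fixed positive multiple of $d/\sqrt n$, which gives the last
assertion.
\end{proof}

For the remaining results we need a version of \eqref{hoeff} without
the factor $\sqrt\ell$. The set $T$ has VC dimension at most $d+1$.
Let the $h_i$ be independent and centered, and either uniformly
bounded or standard normal. Dudley's entropy bound
\cite[Chapter 8]{Ve} gives, for $0<t\le2$,
\begin{equation}\label{dudley}
\E\max_{\substack{\sigma,\sigma'\in T\\ \|\sigma-\sigma'\|\le t}}
n^{-1/2}\Big|\sum_ih_i(\sigma_i-\sigma_i')\Big|
\le Ct\sqrt{d\log(4/t)} .
\end{equation}
The constant is absolute in the normal case. The maximum has variance
$O(1)$, so for fixed $t$ the bound also holds with high probability,
after enlarging $C$.

\begin{proof}[Proof of Theorem 2]
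Taking $t=2$ in \eqref{dudley} gives $W^2\le C_0d$. When the $\pi_i$
are equal, every median split lies in $K_0$, so \eqref{hoeff} and
\eqref{key} apply to all of them. Since
$\mathrm{Var}(x_i+y_i)=2+2r$, Lemma~4 gives
$\max_\sigma(G_1+G_2)=\sqrt2\,W+o_P(\sqrt d)$. The family of splits is
symmetric, and so, uniformly in $\sigma$,
\[
G_1G_2\le\tfrac14(G_1+G_2)^2\le\tfrac12W^2+o_P(d).
\]
Apply \eqref{key} to the half for which $\pm G_3\ge0$.
\end{proof}

\section{Evaluation of the Upper Bound in (\ref{exact})}

The $u_i$ are now standard Gaussian. Theorem~2 holds for every
sequence of configurations, so it applies conditionally on them. It
remains to show that $W\le(\kappa+o_P(1))\sqrt d$.

We use the Vapnik--Chervonenkis (VC) theorem in this form: the
empirical frequencies of all halfspaces, and of all symmetric
differences of two halfspaces, are uniformly within $O_P(\sqrt{d/n})$
of their probabilities.

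Let $\sigma^\theta_i=\sign(\theta\cdot u_i)$, with $\sign0=1$. A
median split in direction $\theta$ is nested with $\sigma^\theta$, and
so is uniformly within $o_P(1)$ of it. By \eqref{dudley}, replacing
median splits by the vectors $\sigma^\theta$ costs $o_P(\sqrt d)$ in
bounding $W$. For unit vectors, the VC theorem also gives
\begin{equation}
n^{-1}\sigma^\theta\cdot\sigma^{\theta'}
=\xi(\theta\cdot\theta')+O_P(\sqrt{d/n}),
\qquad \xi(q)=\frac2\pi\arcsin q .
\end{equation}
If two centered Gaussian vectors in $\R^J$ have covariances within
$\Delta$ entrywise, their expected maxima differ by at most
$2\sqrt{\Delta\log J}$ \cite{Ch1}. Choose one $\theta$ for each
distinct $\sigma^\theta$ and use \eqref{count}. We obtain
\[
W\le\E\sup H+o_P(\sqrt d),
\]
where $H$ is the centered Gaussian field on $S^{d-1}$ with covariance
$\xi(\theta\cdot\theta')$.

The Taylor coefficients of $\xi$ are nonnegative. Let $\xi_m$ be its
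Taylor polynomial of degree $m$, and write $H=H_m+H'_m$ with
independent parts of covariances $\xi_m$ and $\xi-\xi_m$. The
canonical metric of $H_m'$ is at most $(2|\theta-\theta'|)^{1/2}$, and
its diameter is at most $2(1-\xi_m(1))^{1/2}$. By Dudley's bound,
$d^{-1/2}\E\sup H_m'\to0$ as $m\to\infty$, uniformly in $d$.

For $H_m$ we use the ground state formula for spherical spin glasses
(\cite[Theorem 1]{CS}; see \cite[Theorem 2.1]{HS} for the form that
includes odd and linear terms):
\begin{equation}\label{parisi}
\lim_{d\to\infty}\frac{\E\max H_m}{\sqrt d}
=\inf_\phi\ \frac12\left\{\xi_m'(0)\phi(0)
+\int_0^1\Big(\xi_m''\phi+\frac1\phi\Big)dq\right\}.
\end{equation}
The infimum is over continuous, positive, nonincreasing, concave
functions on $[0,1]$.

We take the usual trial function for full replica symmetry breaking
\cite{CS} \cite{Se}. Let $\hat q=1/\sqrt2$ and $\psi=(\xi'')^{-1/2}$,
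where $\xi''(q)=(2/\pi)\,q(1-q^2)^{-3/2}$. Direct differentiation
gives
\begin{equation}
\frac{\psi''}{\psi}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2},
\qquad \xi'(\hat q)=\hat q\,\xi''(\hat q),
\qquad \xi''(\hat q)=\frac4\pi .
\end{equation}
Thus $\phi_0(q)=\psi(\max(q,\hat q))$ is nonincreasing and concave.
Insert $\phi_0+\alpha$ in \eqref{parisi}, let $\alpha\downarrow0$, and
bound the derivatives of $\xi_m$ by those of $\xi$. The limit in
\eqref{parisi} is then at most
\begin{equation}\label{value}
\hat q\sqrt{\xi''(\hat q)}+\int_{\hat q}^1\sqrt{\xi''(q)}\,dq
=\sqrt{\frac2\pi}\left(1+2\int_0^1\frac{dt}{1+t^4}\right)=\kappa ,
\end{equation}
where we substituted $q^2=1/(1+t^4)$. Letting $m\to\infty$ completes
the upper bound.

\section{Construction of the Split in Theorem 3}

\emph{The algorithm.} Let $U$ be the matrix with rows $u_i$, and put
\[
w_i=\frac{x_i+y_i}{\sqrt2},\qquad
m(q,t)=\sqrt{\frac{2}{\pi(1-q)}}\
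\exp\left(-\frac{t^2}{2(1-q)}\right)\quad(q<1).
\]
Fix $0=q_0<\dots<q_J=1$, and let $\Delta_k=q_k-q_{k-1}$. Starting from
$\theta_0=0$, define for $k\le J$
\begin{equation}
b_k=n^{-1/2}\big(w_i\,m(q_{k-1},\theta_{k-1}\cdot u_i)\big)_{i\le n},
\qquad \theta_k=\theta_{k-1}+\sqrt{\Delta_k}\,v_k .
\end{equation}
Here $v_1,v_2,\dots$ is the Gram--Schmidt orthonormalization of
$U^Tb_1,U^Tb_2,\dots$. Obtain one more direction $v_{J+1}$ from
$b_{J+1}=n^{-1/2}(x_iy_i)_{i\le n}$, and set
$\theta(\lambda)=\theta_J+\lambda v_{J+1}$.

Fix a small $\lambda_0>0$. As $\lambda$ runs through
$[-\lambda_0,\lambda_0]$, the order of the scores
$\theta(\lambda)\cdot u_i$, with ties broken by index, changes at
fewer than $n^2$ values. The median splits on the two sides of such a
value are vertices of a common face. Joining them by segments gives a
path in $K\cap\{\sum f_i=0\}$. The algorithm finds a zero of $G_3$ on
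this path and rounds it by Lemma~1.

All this takes polynomially many operations. The margins $\gamma,p$
may be replaced by their sample values: the analysis of the $v_k$ uses
only limiting inner products of the weights, and $G_3$ changes along
the path by a factor $1+o_P(1)$ and a term $o_P(d/\sqrt n)$.

\emph{Conditioning.} We follow Bolthausen \cite{Bo}. Condition on the
cells, and let $a_1,a_2,\dots$ be the orthonormalization of
$b_1,b_2,\dots$. Reveal $U^Ta_1,Uv_1,U^Ta_2,Uv_2,\dots$ in turn. Each
query is determined by the earlier answers. After $k-1$ rounds, the
compression of $U$ to the orthogonal complements of
$a_1,\dots,a_{k-1}$ and $v_1,\dots,v_{k-1}$ is still standard
Gaussian.

Inductively $U^Ta_j\in\mathrm{span}(v_1,\dots,v_j)$. So $v_k$ is the
direction of the part of $U^Ta_k$ orthogonal to $v_1,\dots,v_{k-1}$.
That part is a standard Gaussian vector, of length $\sqrt d+O_P(1)$.
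It follows that $Uv_k$ has component zero along $a_j$ for $j<k$,
component $\sqrt d+O_P(1)$ along $a_k$, and a fresh standard Gaussian
part orthogonal to these. Completing the last part with $k$ auxiliary
normal variables gives
\begin{equation}\label{cond}
|Uv_k-Z_k-\sqrt d\,a_k|=O_P(1),
\end{equation}
where $Z_1,\dots,Z_{J+1}$ are independent standard Gaussian vectors in
$\R^n$, independent of the cells.

Let $Y_k=\sum_{j\le k}\sqrt{\Delta_j}Z_j$. For $k<J$ let
$M_k=m(q_k,Y_k)$, coordinatewise, and set $M_{-1}=0$. In each
coordinate $M_0,\dots,M_{J-1}$ is a martingale with second moments
$\xi'(q_k)$. Put
\[
D_1=\xi'(0),\qquad D_k=\xi'(q_{k-1})-\xi'(q_{k-2}),\qquad
g_k=(M_{k-1}-M_{k-2})/\sqrt{D_k}.
\]
By \eqref{cond}, $|U\theta_k-Y_k|=O_P(\sqrt d)=o_P(\sqrt n)$. Since
$m(q,\cdot)$ is Lipschitz, $b_k=n^{-1/2}wM_{k-1}+o_P(1)$ in Euclidean
length. The law of large numbers then gives
\begin{equation}\label{ak}
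a_k=n^{-1/2}wg_k+o_P(1)\quad(k\le J),\qquad a_{J+1}=b_{J+1}+o_P(1).
\end{equation}
As every $D_k$ is positive, the same induction shows that the
orthonormalizations are well defined with high probability.

\emph{The value attained.} Let $F_\nu(t)=\E\sign(t+\nu\zeta_1)$ for a
fixed $\nu>0$. Let $h$ be one of $x,y,xy$. Fix $\lambda$ and put
$Y=Y_J+\lambda Z_{J+1}$. Expand
$n^{-1/2}\sum h_iF_\nu(\theta(\lambda)\cdot u_i)$ about the vector
$Y$. The term of order zero is $O_P(1)$, because $F_\nu$ is odd. The
quadratic remainder is $O_P(d/\sqrt n)=o_P(\sqrt d)$. By \eqref{cond}
and \eqref{ak}, the linear term divided by $\sqrt d$ tends in
probability to
\begin{equation}\label{linear}
\langle h,w\rangle\sum_{k\le J}\sqrt{\Delta_k}\,\E[g_kF_\nu'(Y)]
+\langle h,xy\rangle\,\lambda\,\E F_\nu'(Y).
\end{equation}
Inner products are taken under $\pi_0$, and expectations refer to one
coordinate. Here
$\E[F_\nu'(Y)\mid Z_1,\dots,Z_{J-1}]
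=m(q_{J-1}-\lambda^2-\nu^2,Y_{J-1})$.

The vector with entries $F_\nu(\theta\cdot u_i)$ is an average of
halfspace patterns with thresholds of order $\nu$. By the VC theorem
and \eqref{dudley}, replacing $F_\nu$ by $\sign$ changes the sum, with
high probability, by at most $\sqrt d$ times a quantity that tends to
zero with $\nu$. The mean of $h$ contributes only
$O(r\sqrt n)=o(\sqrt d)$. In the same way, passing to the median split
$\sigma(\lambda)$ in direction $\theta(\lambda)$ costs $o_P(\sqrt d)$.
Letting $\nu\downarrow0$ in \eqref{linear}, we find
\begin{equation}
\frac{G_j(\sigma(0))}{\sqrt d}\to\frac\mu{\sqrt2}\quad(j=1,2),\qquad
\frac{G_3(\sigma(\lambda))}{\sqrt d}\to
\lambda\sqrt{\frac2{\pi(1+\lambda^2)}}
\end{equation}
in probability, where $\mu=\sum_{k\le J}\sqrt{\Delta_kD_k}$.

So $G_3$ changes sign along the path. By the VC theorem the whole path
lies within $C\sqrt{\lambda_0}+o_P(1)$ of $\sigma(0)$. By
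\eqref{dudley}, $G_1/\sqrt d$ and $G_2/\sqrt d$ stay as close to
$\mu/\sqrt2$ as we wish when $\lambda_0$ is small. In view of
\eqref{key} and Appendix C, it remains only to make $\mu$ approach
$\kappa$.

\emph{Choice of the steps.} For $k\le k_0$ take
$q_k=\sqrt{k/(2k+2)}$. Then $q_k=(\pi/4)\xi'(q_{k-1})$, so
$D_k=4\Delta_k/\pi$. These steps contribute $2q_{k_0}/\sqrt\pi$ to
$\mu$, which tends to $\sqrt{2/\pi}$ as $k_0\to\infty$.

Divide $[q_{k_0},1]$ into equal steps $\Delta$. For $k\ge k_0+2$ we
have $\sqrt{\Delta_kD_k}\ge\Delta\sqrt{\xi''(q_{k-2})}$, since $\xi''$
increases. As $\Delta\to0$, the sum of these lower bounds tends to
$\int_{q_{k_0}}^1\sqrt{\xi''}\ge\int_{\hat q}^1\sqrt{\xi''}$. By
\eqref{value}, $\mu$ can be made to exceed any number below $\kappa$.
This proves Theorem~3. \qed

\end{document}
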